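# How Many Triplets Can Be Learned One Feature at a Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

The COMET algorithm learns a positive definite metric by changing one row and column at a time. Its theory requires a smooth loss, whereas its experiments use the hinge loss, on which coordinate descent can stall. We ask how many triplets can lie on the margin before row-column descent stalls.

For generic triplets with $d$ features, the answer is exactly $\lfloor d/2\rfloor$. With at most this many triplets, row-column minimization converges linearly from every starting point, without smoothing. With more, local convergence is decided by the number $m^*$ on the margin at the optimum. Convergence is linear if $m^*\le d/2$. If $d/2<m^*<d(d+1)/2$, it fails with probability one from almost every nearby point. For $s\ge2$ features at a time, the threshold is exactly $sd-\binom s2-1$. Finally, for up to $(1/4-\varepsilon)d$ Gaussian triplets, any convex loss admits the standard rate bound of the regularizer alone, up to a constant factor.

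**Keywords:** Metric learning, Block-coordinate descent, Hinge loss, Rigidity

## 1. Introduction

A similarity measure $x^\top Wy$ can be learned from triplets, each stating that a query is more similar to one sample than to another. Keeping $W$ positive definite (PD) is the expensive part of this task. Atzmon, Shalit and Chechik (2015) reduce the expense with COMET, which updates only the row and column of a single feature in each step.

Their convergence theorem excludes the hinge loss, and there is a classical reason to expect trouble. At a kink of a nonseparable convex function, a point can be optimal along every block without being optimal. When blocks are disjoint, a single kink is enough.

Row-column blocks, however, overlap: any two share exactly one matrix entry. The original analysis treats this as a complication. We show that these shared entries force the blocks to agree on a common subgradient, provided that at most $d/2$ triplets lie on the margin. Beyond this point the method acquires conserved quantities that keep it from the optimum.

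We locate this threshold for every number of features per step. Among steps on fewer than $d$ features, the single-feature case is exceptional. Its threshold is half the block dimension, while every other threshold is the block dimension minus one.

## 2. Related work

Primal coordinate methods usually require the nonsmooth term to separate over blocks (Tseng, 2001; Richtárik and Takáč, 2014). A standard remedy for nonseparable terms is smoothing (Chorobura and Necoara, 2024). For semidefinite programs, Wen et al. (2009) use row-column steps directly on the max-cut relaxation, and pass to an augmented Lagrangian for general linear constraints. The Mixing method (Wang et al., 2017) treats diagonal constraints.

Closest to our work is descent under coupled linear constraints. Tseng and Yun (2009) and Necoara and Patrascu (2014) choose freely among small groups of coordinates and use sign-preserving decompositions, an idea we adapt. Reddi et al. (2015) update pairs of blocks. For smooth objectives with equality constraints, Frongillo and Reid (2015) and Necoara and Takáč (2018) identify the condition that the feasible block directions span the kernel of the constraints. These works do not determine when row-column blocks meet that condition. We determine this exactly for generic triplets, and prove both convergence and failure for the hinge loss.

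The system behind the threshold is a *frame* in the sense of White and Whiteley (1987). With independent generic coefficients, their spanning-tree criterion gives $d/2$ on the complete graph. It does not apply here, because triplets give matrices of rank two, and for rank one the conclusion is false (Section 4.1). We borrow their use of a Laplace expansion, after a change of variables.

## 3. The learning setup

Let $\mathbb S^d$ be the symmetric $d\times d$ matrices, with $d\ge2$. Write $N=d(d+1)/2$, and let $\|\cdot\|$ be the Frobenius norm. For a triplet $(q_t,p_t^+,p_t^-)$, put
$$\Delta_t=p_t^--p_t^+,\qquad A_t=\tfrac12(q_t\Delta_t^\top+\Delta_tq_t^\top),\qquad z_t(W)=1+\langle A_t,W\rangle .$$
For fixed $\alpha,\beta>0$, the dense COMET objective on the PD cone is
$$L(W)=\sum_{t=1}^T[z_t(W)]_++R(W),\qquad R(W)=-\alpha\log\det W+\tfrac\beta2\|W\|^2. \tag{1}$$
Its sublevel sets are compact, and it has a unique minimizer $W^*$ with value $L^*$.

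A triplet is *tight* at $W$ if $z_t(W)=0$. Let $m^*$ be the number of triplets tight at $W^*$. *Generic* means outside a Lebesgue null set of data $(q_t,\Delta_t)_{t\le T}$.

A set $S$ of $s$ features defines the block $B_S\subseteq\mathbb S^d$ of matrices supported on the rows and columns in $S$. There are $b=\binom ds$ blocks, each of dimension $n_s=sd-\binom s2$. COMET has $s=1$. Its gradient is undefined at a kink, so we study the best step within the chosen block.

> **Algorithm 1** Row-column minimization
> 1. **input:** triplets, $\alpha$, $\beta$, $s$, and $W^0\succ0$.
> 2. **for** $i=0,1,2,\dots$
> 3. &emsp;Draw a block $B$ uniformly and independently.
> 4. &emsp;Let $W^{i+1}$ minimize $L$ on $W^i+B$.

*Linear convergence* means that $\mathbb E L(W^i)-L^*$ decays geometrically. A *trap* is a matrix $W\ne W^*$ that minimizes $L$ on $W+B$ for every block $B$. No monotone method using these blocks can leave a trap.

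## 4. The margin threshold

Define
$$m_1=\lfloor d/2\rfloor,\qquad m_s=n_s-1\quad(2\le s<d).$$

**Theorem 1** *Let $1\le s<d$. For generic triplets:*

*(a) Algorithm 1 converges linearly if every matrix in $\{L\le L(W^0)\}$ has at most $m_s$ tight triplets. This covers every $W^0$ when $T\le m_s$, and every $W^0$ near $W^*$ when $m^*\le m_s$.*

*(b) If $m_s<m^*<N$, traps accumulate at $W^*$. For almost every $W^0$ in a neighborhood of $W^*$, the probability that Algorithm 1 converges to $W^*$ is zero.*

*For every $T>m_s$, the hypothesis of (b) holds on a nonempty open set of data.*

Part (a) is proved in Appendices A–C, and the rest in Appendix D.

### 4.1 Why the threshold is half the number of features

Suppose that $W$ is optimal along each row and column, and has $m$ tight triplets. Each feature $k$ has its own hinge multipliers $\theta_{kt}$ certifying this. Features $j$ and $k$ both certify the entry $W_{jk}$, so
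$$\sum_t(\theta_{jt}-\theta_{kt})(A_t)_{jk}=0\qquad(j<k). \tag{2}$$
If all features have the same multipliers, then $W$ is optimal. System (2) has $\binom d2$ equations in $m(d-1)$ differences, so it can force agreement only when $m\le d/2$.

Counting alone does not prove sufficiency. Consider the pair constraints also used in metric learning, $A_t=x_tx_t^\top$, with generic $x_t$. A step $ve_k^\top+e_kv^\top$ keeps two such constraints tight only if $v\perp x_1,x_2$. It then conserves $x_1^\top Wx_2$ as well. Two pair constraints therefore already obstruct the method, however large $d$ is. Appendix B shows that triplets have no such hidden obstruction.

For $d/2<m^*\le d$, Appendix D confines each trajectory starting near $W^*$ to an affine subspace of codimension at least $(d-1)(m^*-d/2)$. If the initial error has a uniformly random direction, an expected fraction at least $\frac{(d-1)(2m^*-d)}{d(d+1)}$ of its squared norm is never removed.

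### 4.2 Splitting a step among the blocks

A set of triplets *splits with constant* $\Gamma\ge1$ if there are weights $w_{Bt}\ge0$, with $\sum_Bw_{Bt}=1$, such that every $D\in\mathbb S^d$ can be written as
$$D=\sum_BD_B,\qquad D_B\in B,\qquad \langle A_t,D_B\rangle=w_{Bt}\langle A_t,D\rangle,\qquad \sum_B\|D_B\|^2\le\Gamma\|D\|^2. \tag{3}$$
Here $t$ ranges over the set. No block moves a margin against the direction of the full step.

**Proposition 2** *A generic set of at most $m_s$ triplets splits with some finite constant.*

**Theorem 3** *Replace the hinge terms in (1) by $h_t(z_t(W))$, where each $h_t:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex. Assume $L(W^0)<\infty$, and let $0\prec\mu I\preceq\nabla^2R\preceq MI$ on $\Omega=\{L\le L(W^0)\}$. If the $T$ triplets split with constant $\Gamma$, then*
$$\mathbb EL(W^i)-L^*\le\Big(1-\frac{\mu}{M\Gamma b}\Big)^i\big(L(W^0)-L^*\big).$$
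*The same bound holds, and all iterates are PD, for the proximal step $W\mapsto W+H$, where $H\in B$ minimizes*
$$Q(H)=R(W)+\langle\nabla R(W),H\rangle+\tfrac M2\|H\|^2+\sum_th_t(z_t(W+H)). \tag{4}$$

Indicator functions are allowed. Thus up to $d/2$ generic triplets can also be imposed as hard constraints, with every single-feature iterate feasible.

## 5. Computational complexity

For the hinge loss and $s=1$, problem (4) is a support vector problem with $d$ variables and $T$ examples. Forming it takes $O(dT)$ operations, and maintaining $W^{-1}$ as in COMET takes $O(d^2)$. The number of steps depends on $\Gamma$, which we bound in Appendix E.

**Theorem 4** *Let $s=1$ and $T\le(1/4-\varepsilon)d$, and let all $q_t,\Delta_t$ be independent standard Gaussian vectors. With probability at least $1-Ce^{-cd}$, the triplets split with constant $C$. Here $c,C>0$ depend only on $\varepsilon>0$.*

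Splitting is unaffected by rescaling the vectors. For such data, $O(d\,(M/\mu)\log(1/\delta))$ steps reduce the expected error by a factor $\delta$. The bound of Atzmon et al. (2015, Theorem 1) contains the smoothness constant of the loss, which is infinite for the hinge. Here the loss enters only through the set $\Omega$ on which the curvature of $R$ is measured.

## 6. Summary

The overlap of row-column blocks lets coordinate descent handle exactly $\lfloor d/2\rfloor$ generic tight triplets. Updating two features together raises this number to $2d-2$.

The failure theorem is local and omits the vertex case $m^*=N$. We prove linear convergence up to $T=d/2$, but a dimension-free $\Gamma$ only below $d/4$. Convergence is proved for exact and proximal steps, not for plain subgradient steps or sparse COMET. Sparse data and triplets that share samples need not be generic, so we make no claim about the original benchmarks.

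## Appendix A. Convergence proofs

**Proof** [Theorem 3] Fix $W\in\Omega$ and let $H$ minimize $Q$ on a block. We first show that $L(W+H)\le Q(H)$. Assume $H\ne0$, so that $Q(\tau H)\le L(W)-c\tau$ on $[0,1]$ for some $c>0$. Since $L(W+\tau H)=Q(\tau H)+O(\tau^2)$, the number $\tau_0=\max\{\tau\le1:W+\tau H\in\Omega\}$ is positive. The Hessian bound gives
$$L(W+\tau_0H)\le Q(\tau_0H)<L(W).$$
Continuity along the segment forces $\tau_0=1$. Hence both kinds of step reach a value at most $\min_BQ$.

Split $D=W^*-W$ as in (3), and take $0<\eta\le\mu/(M\Gamma)\le1$. Write $z_t=z_t(W)$ and $z_t^*=z_t(W^*)$. Since $z_t(W+\eta D_B)=z_t+\eta w_{Bt}(z_t^*-z_t)$, convexity gives
$$\sum_B\big[h_t(z_t(W+\eta D_B))-h_t(z_t)\big]\le\eta\,[h_t(z_t^*)-h_t(z_t)]. \tag{5}$$
Also $\langle\nabla R(W),D\rangle\le R(W^*)-R(W)-\frac\mu2\|D\|^2$. Adding these bounds,
$$\sum_B[Q(\eta D_B)-L(W)]\le-\eta(L(W)-L^*)+\tfrac\eta2(M\Gamma\eta-\mu)\|D\|^2\le-\eta(L(W)-L^*).$$
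Divide by $b$, take $\eta=\mu/(M\Gamma)$, and iterate. ∎

**Proof** [Theorem 1(a)] By compactness there is $\delta>0$ such that $J(W)=\{t:|z_t(W)|\le\delta\}$ has at most $m_s$ elements for every $W\in\Omega$. By Proposition 2, these finitely many sets split with a common $\Gamma$. Choose $0<\eta\le\mu/(M\Gamma)$ with
$$\eta\sqrt\Gamma\,\operatorname{diam}(\Omega)\max_t\|A_t\|\le\delta .$$
At $W$, split $D$ with respect to $J(W)$, so that (5) holds for $t\in J(W)$. For any other $t$, the hinge $h$ is affine on an interval containing $z_t$ and all the values $z_t(W+\eta D_B)$. The left side of (5) is then $\eta h'(z_t)(z_t^*-z_t)$, and (5) follows from convexity. The preceding proof gives the contraction factor $1-\eta/b$. ∎

## Appendix B. Splitting with one feature

We prove Proposition 2 for $s=1$ using two lemmas. Index blocks by features $k$, and write $\operatorname{sym}$ and $\operatorname{skew}$ for symmetric and skew parts. Given weights $w_{kt}$, let
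$$\mathcal U=\Big\{\sum_tA_t\Theta_t:\ \Theta_t=\operatorname{diag}(\theta_{1t},\dots,\theta_{dt}),\ \ \sum_kw_{kt}\theta_{kt}=0\text{ for all }t\Big\}.$$

**Lemma 5** *If $\Gamma\ge1$ and $\|Z\|^2\le\Gamma\|\operatorname{skew}Z\|^2$ on $\mathcal U$, the triplets split with constant $\Gamma$.*

**Proof** Fix $D$. The functional $\operatorname{skew}Z\mapsto-\langle D,\operatorname{sym}Z\rangle$ is well defined on $\operatorname{skew}\mathcal U$ and has norm at most $\sqrt{\Gamma-1}\,\|D\|$. Represent it by $\Xi\in\operatorname{skew}\mathcal U$. Then $V=D+\Xi$ is orthogonal to $\mathcal U$, and $\|V\|^2\le\Gamma\|D\|^2$.

Put $D_k=\operatorname{sym}(Ve_ke_k^\top)\in B_k$. These matrices sum to $D$, and $\sum_k\|D_k\|^2\le\|V\|^2$. For every $\theta\perp(w_{kt})_k$,
$$\sum_k\theta_k\langle A_t,D_k\rangle=\langle V,A_t\operatorname{diag}\theta\rangle=0.$$
So $(\langle A_t,D_k\rangle)_k$ is a multiple of $(w_{kt})_k$. Summing over $k$ identifies the multiple as $\langle A_t,D\rangle$. ∎

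**Lemma 6 (Rigidity)** *For $m\le d/2$ generic triplets, if $Z=\sum_tA_t\Theta_t$ is symmetric with each $\Theta_t$ diagonal, then each $\Theta_t$ is scalar.*

**Proof** Let $X_t=[q_t,\Delta_t]$, $X=[X_1,\dots,X_m]$ and $\Sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then
$$2Z=XY^\top,\qquad Y=[\Theta_1X_1\Sigma,\dots,\Theta_mX_m\Sigma]. \tag{6}$$
Generically $X$ has rank $2m$ and no zero entry. The identity $XY^\top=YX^\top$ then implies $Y=XG$ for a symmetric $2m\times2m$ matrix $G$.

Call the indices $2t-1$ and $2t$ *partners*, and write $\bar i$ for the partner of $i$. If $x$ is row $k$ of $X$ and $i$ belongs to triplet $t$, then
$$(Gx)_i=\theta_{kt}x_{\bar i}. \tag{7}$$
Consequently $x_i(Gx)_i=x_{\bar i}(Gx)_{\bar i}$. Expand $x^\top Gx=\sum_{i\le j}c_{ij}x_ix_j$, and define $\omega_{2t-1}=e_t$ and $\omega_{2t}=-e_t$ in $\mathbb R^m$. These identities become
$$\sum_{i\le j,\ j\ne\bar i}c_{ij}X_{ki}X_{kj}(\omega_i+\omega_j)=0\qquad(k=1,\dots,d). \tag{8}$$
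There are $2m^2$ unknowns, indexed by the edges and loops on $\{1,\dots,2m\}$ that do not join partners. Taking $k\le2m$ gives a square system. We show that its determinant is a nonzero polynomial in $X$.

Laplace expansion along the $2m$ groups of equations expresses the determinant as
$$\sum_{(E_1,\dots,E_{2m})}\pm\prod_k\Big[\det(\omega_i+\omega_j)_{ij\in E_k}\prod_{ij\in E_k}X_{ki}X_{kj}\Big],$$
summed over ordered partitions of the edges and loops into sets of size $m$.

Between any two partner pairs, orient the four edges as a cycle $i\to j\to\bar i\to\bar j\to i$. Let $E_k^\circ$ consist of the loop at $k$ and the $m-1$ edges leaving $k$. These sets form such a partition. The vectors of $E_k^\circ$ are $2\omega_k$ and $\omega_k+\omega_j$, with one $j$ from each other pair, so their determinant is $\pm2$. The resulting monomial is
$$\prod_k\Big(X_{kk}^{m+1}\prod_{j:\,k\to j}X_{kj}\Big).$$

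In any partition with this monomial, the $m$ members of $E_k$ have total degree $m+1$ at $k$. They must therefore be the loop at $k$ and $m-1$ edges through $k$, whose other endpoints the monomial specifies. Thus $E_k=E_k^\circ$, and the monomial has coefficient $\pm4^m\ne0$.

Generically, then, $G$ is supported on partner entries. Equation (7) gives $\theta_{kt}=G_{i\bar i}$ for every $k$. ∎

**Proof** [Proposition 2, $s=1$] Take $w_{kt}=1/d$. By Lemma 6, $\mathcal U$ contains no nonzero symmetric matrix. Hence Lemma 5 applies with a finite $\Gamma$. ∎

## Appendix C. Splitting with several features

Consider $m=n_s-1$ triplets. Let $\mathcal AH=(\langle A_t,H\rangle)_t$ and $K=\ker\mathcal A$. The signed maximal minors of $\mathcal A|_B$ define an element of $B$ that is polynomial in the data. It spans $K\cap B$ when that space is a line, and is zero otherwise.

Call the data *good* if these elements span a space of dimension $N-m$, which is then $K$. One good example implies that generic data are good.

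**Lemma 7** *For $s=2$ and every $d\ge2$, there is a good set of $2d-2$ triplets.*

**Proof** The required dimension is $\binom{d-1}2+1$. For $d=2$, any two independent $A_t$ suffice.

To pass from $d$ to $d+1$, add a feature $0$, so that $\mathbb S^{d+1}=\mathbb S^d\oplus B_0$. Take three groups of triplets. Group I has $d-1$ triplets whose new coordinates vanish. Group II has $d-1$ unrestricted triplets. Group III has two triplets with $q=e_0$. For generic values of the free coordinates:

1. Groups I and II, restricted to the old features, are good.
2. Group III is independent on the entries $(0,i),(0,j)$, for all old $i\ne j$.
3. Groups II and III map $B_0$ bijectively onto $\mathbb R^{d+1}$.
4. For each old $i$, the kernel of group I on $B_i\cap\mathbb S^d$ is spanned by one matrix $U_i$ with $(U_i)_{ii}=1$. In particular, the $U_i$ are independent.
5. Group II has rank $d-1$ on $\operatorname{span}(U_1,\dots,U_d)$.

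Each is a maximal-rank condition, so it needs only one witness. Use induction for 1, the choice $q=e_0$ for 2 and 3, and $(q,\Delta)=(e_i,e_j)$ with old $j\ne i$ for 4. For 5, use that triplet matrices span $\mathbb S^d$.

For old $i,j$, condition 2 forces every element of $K\cap B_{\{i,j\}}$ to vanish in row $0$. By 1, the resulting lines span a subspace of $\mathbb S^d$ of dimension $\binom{d-1}2+1$.

By 3 and 4, $K\cap B_{\{0,i\}}$ is a line spanned by $U_i+V_i$, for a unique $V_i\in B_0$. A combination $\sum c_iV_i$ vanishes exactly when group II annihilates $\sum c_iU_i$. By 5, the $V_i$ span $d-1$ dimensions. The total is $\binom{d-1}2+d=\binom d2+1$, as required. ∎

**Proof** [Proposition 2, $s\ge2$] Fix a set $S_0$ of $s-2$ features. Choose triplets $(q,\Delta)=(e_i,e_j)$ whose matrices form a basis of $B_{S_0}$. On the other $d-s+2$ features, add the triplets of Lemma 7. There are $n_s-1$ triplets in all, and the blocks $B_{S_0\cup\{i,j\}}$ show that they are good.

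Thus generic data are good. Generically $\mathcal A$ also maps every block onto $\mathbb R^m$, because triplet matrices span $\mathbb S^d$. Given $D$, choose $D'_B\in B$ with $\mathcal AD'_B=\mathcal AD/b$. The remainder $D-\sum_BD'_B$ lies in $K=\sum_B(K\cap B)$ and can be distributed among the blocks. All choices can be made linear in $D$, which gives (3) with finite $\Gamma$. Finally, splitting passes to subsets of triplets. ∎

## Appendix D. Failure above the threshold

Let $J$ index the triplets tight at $W^*$. Optimality gives $\theta^*\in[0,1]^J$ with
$$\nabla R(W^*)+\sum_{t:\,z_t(W^*)>0}A_t+\sum_{t\in J}\theta_t^*A_t=0. \tag{9}$$

**Lemma 8** *Generic data satisfy the following.*

*(i) On each block, any $n_s$ or fewer of the functionals $\langle A_t,\cdot\rangle$ are independent.*

*(ii) $0<\theta_t^*<1$ for all $t\in J$.*

*(iii) Suppose $m^*\ge n_s$, and $H\ne0$ lies in a block and is orthogonal to $n_s-1$ of the $A_t$ with $t\in J$. Then $\sum_{t\in J}(\theta_t^*-\sigma_t)\langle A_t,H\rangle\ne0$ for all $\sigma\in\{0,1\}^J$.*

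**Proof** Part (i) holds because triplet matrices span $\mathbb S^d$. Fix data satisfying (i), and rescale $A_t$ to $A_t/u_t$, with $u\in(0,\infty)^T$. If (ii) or (iii) fails for the rescaled problem, its tight set $J$ and multipliers satisfy
$$\sum_{t\in J}a_t(\theta_t^*-\sigma_t)/u_t=0. \tag{10}$$
Here $a\ne0$ is a coordinate vector or $(\langle A_t,H\rangle)_{t\in J}$. Up to scaling $a$, there are finitely many choices of $(J,\sigma,a)$, and they do not depend on $u$.

Fix one choice and extend $a$ by zero. Suppose it occurs at both $u$ and $u'=u+\tau a$, with $\tau\ne0$. Let $W,W'$ be the optima and $\theta,\theta'$ the multipliers. For $t\in J$ we have $\langle A_t,W'-W\rangle=-\tau a_t$, so $W\ne W'$.

The sum of $R$ and the losses outside $J$ is the same strongly convex function in both problems. It has subgradient $-\sum_J\theta_tA_t/u_t$ at $W$, and similarly at $W'$. Strict monotonicity and (10) give
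$$0<\tau\sum_Ja_t\Big(\frac{\theta'_t}{u'_t}-\frac{\theta_t}{u_t}\Big)=\sum_J\sigma_t(u'_t-u_t)\Big(\frac1{u'_t}-\frac1{u_t}\Big)\le0,$$
a contradiction. Each choice therefore occurs at most once on each line parallel to $a$, and the bad $u$ form a null set. The set of bad data is semialgebraic, so Fubini's theorem in polar coordinates for the $q_t$ finishes the proof. ∎

**Proof** [Theorem 1(b)] Put
$$K=\{H:\langle A_t,H\rangle=0\text{ for }t\in J\},\qquad K_0=\sum_B(K\cap B),\qquad \Phi=\sum_{t\in J}\big([z_t]_+-\theta_t^*z_t\big).$$
The function $\Phi$ is convex and invariant under translation by $K$. By (ii), it is nonnegative and vanishes exactly on $F=W^*+K$. Near $W^*$, the function $f=L-\Phi$ is smooth, and $\nabla f(W^*)=0$ by (9).

We first use an identification argument, in the spirit of Hare and Lewis (2004). The orthogonal projections of the sets $\partial\Phi(W)$ onto blocks form a finite family of polytopes. Those not containing zero are at distance at least some $c>0$ from it. Choose $U=\{L<L^*+\delta\}$ so small that $f$ is smooth and $\|\nabla f\|<c$ on $U$. Iterates starting in $U$ stay there. The optimality condition for a step now implies:

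$(\ast)$ *From $W\in U$, the next iterate minimizes $\Phi$ on $W+B$.*

In particular, steps from $F\cap U$ stay in $F$, so their increments lie in $K_0$. Fix any sequence of blocks. We show that the starting points in $U$ leading to $W^*$ form a null set.

*Case 1: $m^*\le n_s$ and $s=1$.* By (i), every $W+B_k$ meets $F$. By $(\ast)$, the first step, say along $B_k$, lands in $F$. All iterates therefore lie in $W^0+B_k+K_0$. Each $K\cap B_j$ has dimension $d-m^*$, so
$$\operatorname{codim}(B_k+K_0)\ge N-d-(d-1)(d-m^*)=(d-1)(m^*-d/2)>0.$$
Convergence requires $W^0\in W^*+B_k+K_0$, a null set. Also $K_0\ne K$, since $B_k+K=\mathbb S^d$.

*Case 2: $n_s\le m^*<N$.* Here $K_0=0\ne K$. By (i) and (ii), the minimizers of $\Phi$ on $W+B$ form a nonempty bounded polytope. No $z_t$ with $t\in J$ takes both signs on it, since $\Phi$ is constant there. The polytope is therefore a face of a cell cut out in $W+B$ by the hyperplanes $z_t=0$, $t\in J$. On that cell, $\Phi=\sum_J(\sigma_t-\theta_t^*)z_t$ for some $\sigma\in\{0,1\}^J$. An edge of the polytope would contradict (iii), so the minimizer is unique.

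By $(\ast)$, two starting points in $U$ that differ by an element of $K$ thus keep the same difference forever. At most one point of $U$ in each coset of $K$ leads to $W^*$, and again these points form a null set.

The two cases cover the hypothesis of (b). The step maps are semialgebraic, so Fubini's theorem over block sequences gives the probability statement.

Finally, take $W\in(F\cap U)\setminus(W^*+K_0)$, and let $\widehat W$ minimize $L$ on $W+K_0$. Then $\widehat W\in F\cap U$, and every step from it stays in $W+K_0$. So $\widehat W$ is a trap. Since $L(\widehat W)\le L(W)$, these traps approach $W^*$ as $W$ does. ∎

**Proof** [Theorem 1, last claim] Let $m=m_s+1<N$, and choose $x_1,\dots,x_m$ with the $x_tx_t^\top$ independent. Let $\overline W$ minimize $R(W)-\lambda\sum_tx_t^\top Wx_t$. Put $A_t=-x_tx_t^\top/(x_t^\top\overline Wx_t)$ for $t\le m$, and $A_t=0$ otherwise. These are triplet matrices, and exactly the first $m$ are tight at $\overline W$.

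Equation (9) holds at $\overline W$ with $\theta_t^*=\lambda x_t^\top\overline Wx_t$, which lies in $(0,1)$ for small $\lambda>0$. The Jacobian of (9) and the $m$ tightness equations in $(W,\theta)$ is nonsingular, because $\nabla^2R\succ0$ and $A_1,\dots,A_m$ are independent. By the implicit function theorem, $m^*=m$ for all nearby data. ∎

## Appendix E. Gaussian triplets

Use the notation of (6) with $m=T$, and let $x_k^\top$ be row $k$ of $X$. The singular values of a $d\times p$ standard Gaussian matrix, $p\le d$, lie within $\sqrt p+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, except with exponentially small probability,
$$\tfrac14\sqrt d\le s_{\min}(X)\le s_{\max}(X)\le2\sqrt d. \tag{11}$$

Fix $t$. Let $\nu_k\in\mathbb R^2$ be row $k$ of $X_t$, normalized and rotated through a right angle. For $G\in\mathbb R^{2T\times2}$, let $G_0$ be its $t$-th $2\times2$ block and $G_1$ the remaining rows. Put $\xi_k(G)=x_k^\top G\nu_k$. The next lemma uses the standard small-ball and net method (Litvak et al., 2005).

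**Lemma 9** *With probability at least $1-Ce^{-cd}$, every $G$ with $\operatorname{tr}G_0=0$ satisfies $\|\xi(G)\|\ge c\sqrt d\,\|G\|$.*

**Proof** On the event (11), the linear map $\xi$ has norm at most $2\sqrt d$. Normalize $\|G\|=1$.

First write $G_0=\left(\begin{smallmatrix}a_1&a_2+a_3\\a_2-a_3&-a_1\end{smallmatrix}\right)$. If row $k$ of $X_t$ has polar coordinates $(r,\phi)$, then $G_0$ contributes $r(-a_1\sin2\phi+a_2\cos2\phi+a_3)$ to $\xi_k$. This has second moment $a_1^2+a_2^2+2a_3^2\ge\|G_0\|^2/2$. Apply Bernstein's inequality to the entries of the associated $3\times3$ Gram matrix. Except with exponentially small probability, $\|\xi(G_0,0)\|\ge\frac12\sqrt d\,\|G_0\|$ for all traceless $G_0$. The triangle inequality then gives $\|\xi(G)\|\ge\sqrt d/4$ whenever $\|G_1\|\le1/10$.

Now fix $G$ with $\|G_1\|\ge1/10$. Given $X_t$, the variable $\xi_k$ is Gaussian with standard deviation $\|G_1\nu_k\|\ge|\cos\psi_k|/15$. Here $\psi_k$ is the angle from $\nu_k$ to a top right singular vector of $G_1$, and is uniformly distributed.

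Put $\gamma=1-2\varepsilon\in(0,1)$. Negative absolute moments of a Gaussian are largest at mean zero, so $\mathbb E|\xi_k|^{-\gamma}\le C_\varepsilon$. The $\xi_k$ are independent. The AM–GM and Markov inequalities give
$$\Pr\big(\|\xi(G)\|\le\rho\sqrt d\big)\le\Pr\Big(\prod_k|\xi_k|\le\rho^d\Big)\le(C_\varepsilon\rho^\gamma)^d .$$
For $\rho<1$, this set of unit matrices $G$ contains a $\rho/4$-net of size at most $(9/\rho)^{4T}$. The union bound is at most $(9C_\varepsilon\rho^{2\varepsilon})^d$, which is below $e^{-d}$ for small $\rho=\rho(\varepsilon)$. Approximation by the net gives $\|\xi(G)\|\ge\rho\sqrt d/2$ throughout the set. ∎

**Proof** [Theorem 4] By a union bound, assume (11) and Lemma 9 for every $t$. Take $w_{kt}$ proportional to the squared norm of row $k$ of $X_t$. The constraint defining $\mathcal U$ becomes $\Theta_tX_t\perp X_t$.

Let $P$ project onto the orthogonal complement of the columns of $X$. For each $t$, write
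$$\Theta_tX_t=aX_t+XG+E,\qquad E=P\Theta_tX_t,\qquad\operatorname{tr}G_0=0 .$$
Multiplying row $k$ by $\nu_k$ annihilates both $\Theta_tX_t$ and $X_t$, so $\|\xi(G)\|\le\|E\|$. By orthogonality and Lemma 9,
$$\|\Theta_tX_t\|\le\|\Theta_tX_t-aX_t\|\le2\sqrt d\,\|G\|+\|E\|\le C'\|P\Theta_tX_t\|.$$
Summing squares over $t$ gives $\|Y\|\le C'\|PY\|$. Finally, (6) and (11) yield
$$\|\operatorname{skew}Z\|=\tfrac14\|XY^\top-YX^\top\|\ge\tfrac14\|PYX^\top\|\ge\frac{\sqrt d}{16C'}\|Y\|\ge\frac{\|Z\|}{16C'} .$$
Lemma 5 applies with $\Gamma=(16C')^2$. ∎
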